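\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{paralist}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\poa}{\textnormal{\textsc{poa}}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\F}{\mathcal{F}}
\title{Pareto optimal coalitions of fixed size:\\ a simpler proof of the complexity classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Players who rank each other are to fill rooms of given capacities, and they judge a room by their best or by their worst roommate. Cseh, Fleiner and Harj\'an classified the complexity of verifying Pareto optimality, deciding whether a Pareto optimal assignment exists, and finding one, in sixteen variants of this model. We give a simpler proof of their classification. All hardness results for 3-person rooms come from \textsc{exact cover by 3-sets} through a single gadget. In particular, one construction with strict and complete lists shows that verification is $\coNP$-complete under both ways of judging a room. For the remaining cases we keep the two algorithms and the short bin packing reduction of the original paper, and prove them in full.
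\end{abstract}

\section{Introduction}

When people are divided into teams or shared rooms, the group sizes are often settled before anyone is asked for an opinion. A modest demand on the outcome is that no regrouping should help somebody while hurting nobody. Cseh, Fleiner and Harj\'an~\cite{CFH19} showed that even this demand is hard to check, and often hard to meet. The purpose of this paper is to reach their results by a shorter route.

In their model, $n$ players rank each other and must fill rooms of total capacity~$n$. A setting is specified by four choices.
\begin{enumerate}[(i)]
\item Lists are \emph{complete}, or they may be \emph{incomplete}. Nobody can share a room with a player missing from her list.
\item Lists are \emph{strict}, or they may contain \emph{ties}.
\item The value of a room to a player is set by her \emph{best} roommate, or by her \emph{worst} one.
\item All capacities equal~3, or they are \emph{arbitrary} and given in the input.
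\end{enumerate}
Following~\cite{CFH19}, we write \poa{} for a Pareto optimal assignment. Three problems arise in each of the sixteen settings:
\begin{enumerate}[(1)]
\item \emph{verification}: decide whether a given feasible assignment is a \poa;
\item \emph{existence}: decide whether the instance has a \poa;
\item \emph{finding}: compute a \poa.
\end{enumerate}

\subsection{Related literature}

We first place the model among coalition formation games, and then turn to the techniques that we build on.

\paragraph{Hedonic games.} Aziz, Brandt and Harrenstein~\cite{ABH13} study Pareto optimality in many classes of hedonic games, including games with coalitions of unrestricted size that are judged by their best or worst member. They observe that if some outcome is best possible for every player, then so is every Pareto optimal outcome. Like~\cite{CFH19}, we use this observation to prove that finding a \poa{} is hard.

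\paragraph{Rooms of fixed size.} For coalitions of size at most~2, verification and finding take polynomial time~\cite{ABH13,Mor10}. Boehmer and Elkind~\cite{BE20} prove both problems hard when the room size is part of the input and players care about the ratio of two types in their room. For the present model, the only proof of the classification that we know of is the original one~\cite{CFH19}. Its hardness results for 3-person rooms pass through two graph problems. The hardness of \textsc{triangle cover} is quoted, and that of \textsc{directed triangle cover} is derived from 3-dimensional matching by a gadget with nine new vertices. For verification, a second structure on two copies of the vertex set is then attached. It is equipped with one preference profile for the worst roommate and another for the best, and the Pareto improvements are analyzed separately for each.

\paragraph{Triangle covers.} It is classical to replace a set by a gadget that covers all of its elements or none of them; see Garey and Johnson~\cite{GJ79} and Kirkpatrick and Hell~\cite{KH83}. Tripartite versions for triangles appear in~\cite{CKW15,KLS26}, and Esmer et al.~\cite{EFMR24} use such gadgets for sets of more than three elements. Ueda and Nagao observed that reductions which preserve solutions bijectively also transfer the hardness of finding a second solution; see Yato and Seta~\cite{YS03}. We borrow these ideas, but prove what we need from scratch.

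\subsection{Our contribution}

We prove the classification of~\cite{CFH19}, which reads as follows.
\begin{itemize}
\item In each of the sixteen settings, verification is $\coNP$-complete (Theorem~\ref{th:ver}).
\item With complete lists, there always is a \poa. In each of the eight settings that allow incomplete lists, existence is $\NP$-complete, and so finding is $\NP$-hard (Theorem~\ref{th:ex}).
\item With strict and complete lists, serial dictatorship finds a \poa{} in polynomial time if all capacities are~3 or the worst roommate counts (Theorems~\ref{th:sdb} and~\ref{th:sdw}). In the other five settings with complete lists, finding is $\NP$-hard (Theorems~\ref{th:bin} and~\ref{th:ties}).
\end{itemize}

The simplification lies in the hardness results for 3-person rooms, which make up the bulk of the original proof. It rests on two observations.

First, an exact cover instance acquires a known solution if the ground set itself is added to the family, and all other solutions stay as they were. We therefore use one gadget, a \emph{ring}, for the triples and for the ground set alike, and let the known solution be the assignment to be verified. The ring is a rewired form of the second structure of~\cite{CFH19} mentioned above. Used in this way, it makes the nine-vertex gadget and both intermediate graph problems unnecessary.

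Second, a single preference profile makes the Pareto improvements of one triangle cover be exactly the other triangle covers, whichever roommate counts. This replaces the two separate analyses by one argument of a few lines.

The algorithms in Theorems~\ref{th:sdb} and~\ref{th:sdw} and the reduction in Theorem~\ref{th:bin} are due to~\cite{CFH19} and were already short. We include them so that the proof is complete. The only results that we use without proof are the $\NP$-completeness of the two textbook problems in Section~\ref{se:hard}.

\section{Preliminaries}

This section fixes the model, states the two source problems, and presents the gadget.

\subsection{Problem definition}

An instance has a set $P$ of $n$ players and capacities $r_1,\dots,r_k$ with sum~$n$. Each player has a list, possibly with ties, that ranks the other players she finds acceptable. Rooms are judged by roommates, so capacities are at least~2.

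\begin{definition}
An \emph{assignment} is a partition of $P$ into unlabeled rooms of sizes $r_1,\dots,r_k$. It is \emph{feasible} if all roommates of each player are on her list.
\end{definition}

When the \emph{best} roommate counts, a player compares two feasible assignments by the rank of her most preferred roommate in each. When the \emph{worst} roommate counts, she uses her least preferred roommate instead. Equal ranks mean indifference. A \emph{Pareto improvement} of a feasible assignment $R$ is a feasible assignment in which nobody is worse off than in $R$ and somebody is better off. A \poa{} is a feasible assignment without a Pareto improvement.

Complete lists, strict lists and 3-person rooms are special cases of the respective alternatives, so hardness for the former carries over to the latter. We call finding a \poa{} \emph{$\NP$-hard} if an $\NP$-complete problem can be decided in polynomial time with one call to an algorithm for it.

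\subsection{Relevant hard problems}
\label{se:hard}

Both problems below are $\NP$-complete~\cite{GJ79}; the second one contains \textsc{3-partition} with unary input.

\begin{problem}\textsc{exact cover by 3-sets} (\textsc{x3c})\\
\textsf{Input:} A finite set $X$ and a family $\F$ of 3-element subsets of~$X$.\\
\textsf{Question:} Does $\F$ contain an \emph{exact cover}, that is, a subfamily that partitions~$X$?
\end{problem}

\begin{problem}\textsc{unary bin packing}\\
\textsf{Input:} Positive integer item sizes $s_1,\dots,s_t$ and a bin size $b$, written in unary.\\
\textsf{Question:} Can the items be split into groups of total size exactly $b$ each?
\end{problem}

\begin{remark}
\label{re:wlog}
In \textsc{x3c} we assume that $|X|\ge 6$, that 3 divides $|X|$, and that every element lies in some set of~$\F$. In \textsc{unary bin packing} we assume that $b$ divides the total item size. All other instances are trivial. By doubling all numbers, we also ensure that the item sizes and $b$ are at least~2.
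\end{remark}

\subsection{The ring gadget}

Let $\F$ be any family of nonempty subsets of $X$ whose sizes are divisible by~3. We build a directed graph $D(\F)$, starting from the vertex set $X$ with no arcs. For each set $S=\{x_1,\dots,x_s\}$ in $\F$ we add a \emph{ring}, shown in Figure~\ref{fi:ring}. It has its own new vertices $a_1,\dots,a_s,b_1,\dots,b_s$, indexed modulo~$s$, and its arcs are those of the following directed 3-cycles:
\begin{itemize}
\item the \emph{outer triangles} $O_i=(x_i,a_i,b_i)$ for all $i$;
\item the \emph{inner triangles} $(a_1,a_2,a_3),\dots,(a_{s-2},a_{s-1},a_s)$ and $(b_2,b_3,b_4),\dots,(b_{s-1},b_s,b_1)$.
\end{itemize}
Thus the inner triangles partition the $a$-vertices into consecutive triples, and do the same to the $b$-vertices with a shift by one. Two listed triangles never share more than one vertex, so $D(\F)$ has no directed 2-cycle. Two vertices are \emph{neighbors} if an arc joins them in either direction. A \emph{triangle cover} is a partition of the vertex set into outer and inner triangles.

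\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,scale=0.95,
  v/.style={circle,draw,inner sep=1pt,minimum size=5.5mm,font=\small}]
\foreach \i in {1,...,6}{
  \node[v,fill=black!15] (x\i) at (2*\i-1,0) {$x_{\i}$};
  \node[v] (a\i) at (2*\i,0.9) {$a_{\i}$};
  \node[v] (b\i) at (2*\i,-0.9) {$b_{\i}$};
  \draw[->,thick] (x\i) -- (a\i);
  \draw[->,thick] (a\i) -- (b\i);
  \draw[->,thick] (b\i) -- (x\i);
}
\begin{scope}[->,thick,dashed,blue]
\draw (a1) -- (a2); \draw (a2) -- (a3); \draw (a3) to[bend right=25] (a1);
\draw (a4) -- (a5); \draw (a5) -- (a6); \draw (a6) to[bend right=25] (a4);
\draw (b2) -- (b3); \draw (b3) -- (b4); \draw (b4) to[bend left=22] (b2);
\draw (b5) -- (b6); \draw (b6) to[bend left=30] (b1); \draw (b1) to[bend right=21] (b5);
\end{scope}
\end{tikzpicture}
\caption{The ring of a 6-element set. Outer triangles are solid and inner triangles are dashed. Only the shaded vertices can belong to other rings.}
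\label{fi:ring}
\end{figure}

The first lemma describes the triangles in terms suited to the best and to the worst roommate.

\begin{lemma}
\label{le:tri}
For a set $T$ of three vertices of $D(\F)$, the following are equivalent.
\begin{itemize}
\item[\textnormal{(T)}] $T$ is an outer or an inner triangle.
\item[\textnormal{(B)}] Every vertex of $T$ has an out-neighbor in $T$.
\item[\textnormal{(W)}] Every vertex of $T$ is a neighbor of the other two.
\end{itemize}
\end{lemma}

\begin{proof}
Clearly (T) implies (B). If (B) holds, then $T$ contains a directed cycle. Its length must be~3, which gives~(W).

Assume (W). As $X$ spans no arc, $T$ contains a new vertex of some ring, say $a_i$; the case of $b_i$ is symmetric. The neighbors of $a_i$ are $x_i$, $b_i$, and the two other $a$-vertices of its inner triangle. No arc joins $x_i$ or $b_i$ to either of these two. Hence $T$ is the outer or the inner triangle of~$a_i$.
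\qed
\end{proof}

\begin{lemma}
\label{le:cover}
The triangle covers of $D(\F)$ are in bijection with the exact covers in $\F$. An exact cover corresponds to taking the outer triangles in the rings of its sets, and the inner triangles in all other rings.
\end{lemma}

\begin{proof}
Consider a triangle cover and a ring. Each new vertex lies in just one outer and one inner triangle, so exactly one of these two is used. For each $i$, some inner triangle $I$ contains both $a_i$ and $a_{i+1}$, or both $b_i$ and $b_{i+1}$. Therefore
\[
O_i \text{ is used} \iff I \text{ is not used} \iff O_{i+1} \text{ is used}.
\]
So the cover takes from this ring either precisely the outer triangles or precisely the inner ones.

Both options cover each new vertex of the ring once. The first also covers the set of the ring, and the second covers nothing else. Hence a choice of one option per ring is a triangle cover if and only if the sets with the first option partition~$X$.
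\qed
\end{proof}

\section{Verification}

One reduction serves both comparison rules.

\begin{theorem}[Verification, strict and complete lists, either rule, 3-person rooms]
\label{th:ver}
Whether the best or the worst roommate counts, verification is $\coNP$-complete, even with strict and complete lists and all capacities equal to~3.
\end{theorem}

\begin{proof}
A Pareto improvement can be checked in polynomial time, so verification is in $\coNP$ in every setting.

Let $(X,\F)$ be an instance of \textsc{x3c}. The players are the vertices of $D(\F\cup\{X\})$, and all rooms have capacity~3. The assignment $R$ to be verified is the triangle cover that corresponds to the exact cover~$\{X\}$. The other exact covers in $\F\cup\{X\}$ are precisely those in~$\F$. By Lemma~\ref{le:cover}, it thus suffices to give lists under which \emph{the Pareto improvements of $R$ are exactly the triangle covers other than $R$}. Then $R$ is a \poa{} if and only if $\F$ contains no exact cover.

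For a player $v$, let $v\to v^+\to v^-\to v$ be her triangle in~$R$. Her list, from best to worst, is
\[
[\text{other out-neighbors}],\quad v^+,\quad [\text{other in-neighbors}],\quad v^-,\quad [\text{non-neighbors}],
\]
with any strict order inside the brackets. Nobody is listed twice, since there is no directed 2-cycle. The construction takes polynomial time.

In $R$, the best roommate of $v$ is $v^+$ and the worst is~$v^-$. Let $R'$ be any assignment. If the best roommate counts, then $v$ is not worse off in $R'$ exactly when one of her roommates is an out-neighbor. If the worst counts, then she is not worse off exactly when both roommates are neighbors. In either case, Lemma~\ref{le:tri} shows that nobody is worse off if and only if $R'$ is a triangle cover.

Finally, a triangle cover $R'\ne R$ splits a room of $R$, so it separates some player $v$ from $w=v^+$. Then $v$ has a new best roommate, and $w$ has a new worst roommate, because $w^-=v$. Lists are strict and nobody is worse off, so under either rule somebody is better off.
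\qed
\end{proof}

\section{Existence}

Among the feasible assignments, one that minimizes the sum of the ranks of the roommates who count is a \poa. So a \poa{} exists if and only if a feasible assignment does. With complete lists this is always the case.

\begin{theorem}[Existence, strict and incomplete lists, either rule, 3-person rooms]
\label{th:ex}
If lists may be incomplete, then it is $\NP$-complete to decide whether a feasible assignment, or equivalently a \poa, exists. This holds even with strict lists and all capacities equal to~3.
\end{theorem}

\begin{proof}
A feasible assignment is a certificate. Given an instance $(X,\F)$ of \textsc{x3c}, let the players be the vertices of $D(\F)$, and let each list just her neighbors, in any strict order. With 3-person rooms, the feasible assignments are the triangle covers by Lemma~\ref{le:tri}. By Lemma~\ref{le:cover}, one exists if and only if $\F$ contains an exact cover.
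\qed
\end{proof}

It follows that finding a \poa{} is $\NP$-hard whenever incomplete lists are allowed.

\section{Finding a Pareto optimal assignment}

Only the eight settings with complete lists remain. In these, every assignment is feasible.

\subsection{Easy cases}

In \emph{serial dictatorship}, the players take turns in an arbitrary fixed order. Each secures the best outcome that is compatible with what the earlier players have secured. We use the two implementations from~\cite{CFH19}, and phrase the first in terms of a graph.

\begin{theorem}[Finding, strict and complete lists, best roommate, 3-person rooms]
\label{th:sdb}
Suppose that the best roommate counts, lists are strict and complete, and all capacities equal~3. Then serial dictatorship finds a \poa{} in polynomial time.
\end{theorem}

\begin{proof}
An assignment \emph{respects} a graph $G$ on $P$ if adjacent players share a room. Such an assignment exists if and only if all components of $G$ have at most three vertices and at most $k$ of them have more than one. Indeed, components with more than one vertex need separate rooms, and isolated vertices can fill the places left over.

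Start with the edgeless graph~$G$. In her turn, player $v$ picks the first player $f(v)$ on her list such that some assignment respects $G$ together with the edge $vf(v)$. She adds this edge, unless it is already present. She always has a candidate, namely any roommate in an assignment that respects~$G$. Output an assignment $R$ that respects the final graph. By the criterion above, this takes polynomial time.

Let $R'$ be an assignment in which nobody is worse off than in~$R$, and suppose that $R'$ respects $G$ before the turn of~$v$. Her roommates in $R'$ were candidates, so neither is ranked above $f(v)$. But she lives with $f(v)$ in $R$ and is not worse off in $R'$. By strictness, her best roommate in $R'$ is $f(v)$. So she is not better off, and $R'$ respects $G$ after her turn too. By induction, nobody is better off in~$R'$.
\qed
\end{proof}

\begin{theorem}[Finding, strict and complete lists, worst roommate, arbitrary capacities]
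\label{th:sdw}
Suppose that the worst roommate counts and lists are strict and complete. Then, for any capacities, serial dictatorship finds a \poa{} in polynomial time.
\end{theorem}

\begin{proof}
In each step, the first unassigned player $v$ takes a smallest empty room, say of capacity $r$, and fills it with her $r-1$ favorite unassigned players. Let $R$ be the result.

Let $R'$ be an assignment in which nobody is worse off than in~$R$, and suppose that $R'$ contains all rooms formed before the step of~$v$. Then $v$ has at least $r-1$ roommates in $R'$, all of whom were unassigned at that step. As she is not worse off, they all belong to her $r-1$ favorites. So $R'$ also contains the room formed by~$v$. By induction, $R'=R$.
\qed
\end{proof}

If one admits rooms of capacity~1 and regards living alone as best, this proof needs no change.

\subsection{Hard cases}

Call an assignment \emph{ideal} if, for every player, the roommate who counts is one of her first choices. An ideal assignment is a Pareto improvement of every assignment that is not ideal. So one can decide whether an ideal assignment exists by finding any \poa{} and inspecting it; this is the observation from~\cite{ABH13}. It therefore suffices to reduce an $\NP$-complete problem to the existence of an ideal assignment. The first reduction is that of~\cite{CFH19}.

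\begin{theorem}[Finding, strict and complete lists, best roommate, arbitrary capacities]
\label{th:bin}
If the best roommate counts and capacities are part of the input, then finding a \poa{} is $\NP$-hard, even with strict and complete lists and rooms of equal capacity.
\end{theorem}

\begin{proof}
Given an instance of \textsc{unary bin packing}, create $(s_1+\dots+s_t)/b$ rooms of capacity~$b$. For item $j$, arrange $s_j\ge 2$ players in a cycle. Each ranks her successor first and all other players below, in any strict order. The input is unary, so this takes polynomial time. An assignment is ideal if and only if every cycle lies within one room. Such an assignment exists if and only if the items can be packed.
\qed
\end{proof}

The four settings with ties follow from the ring gadget.

\begin{theorem}[Finding, complete lists with ties, either rule, 3-person rooms]
\label{th:ties}
If ties are allowed, then finding a \poa{} is $\NP$-hard whether the best or the worst roommate counts, even with complete lists and all capacities equal to~3.
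\end{theorem}

\begin{proof}
Given an instance $(X,\F)$ of \textsc{x3c}, let the players be the vertices of $D(\F)$. By Remark~\ref{re:wlog}, each has an out-neighbor. A player ties all her out-neighbors in first place if the best roommate counts, and all her neighbors if the worst counts. Everybody else is tied in second place. With 3-person rooms, the ideal assignments are the triangle covers by Lemma~\ref{le:tri}. By Lemma~\ref{le:cover}, one exists if and only if $\F$ contains an exact cover.
\qed
\end{proof}

\section{Conclusion}

We have reproved the classification of Cseh, Fleiner and Harj\'an in all sixteen settings. For 3-person rooms, the hardness of existence and of finding comes from asking whether $D(\F)$ has a triangle cover. The hardness of verification comes from asking whether $D(\F\cup\{X\})$ has a second one. Lemmas~\ref{le:tri} and~\ref{le:cover} also yield the $\NP$-completeness of the two triangle cover problems used in~\cite{CFH19}.

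The joint treatment of the two rules relies on the room size. Without directed 2-cycles, three players who each have an out-neighbor in their room must be pairwise neighbors, but four need not be. It would be interesting to see an equally uniform argument for larger fixed capacities.

\end{document}
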